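\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\title{\textsf{Baillon-Bruck-Reich reversed: nonexpansive mappings whose nonzero Krasnosel'ski\u\i-Mann orbits all stay away from the fixed point}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bartz, Bauschke, and Gao proved that the Krasnosel'ski\u\i-Mann iteration of a \emph{linear} nonexpansive mapping on a Hilbert space converges strongly for all starting points and all divergent-series parameters. The classical nonlinear counterexamples are built around particular orbits.

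We show that \emph{two linear pieces} can produce the opposite behaviour. For each $\varepsilon>0$, we give a firmly nonexpansive mapping on $\ell^2$ with two linear pieces and unique fixed point $0$ such that $\|x_n\|\geq(1-\varepsilon)\|x_0\|$ for all $n$, all parameters in $[0,1]$, and all $x_0$ in an invariant closed halfspace bounded by a hyperplane through $0$. No nonexpansive mapping with unique fixed point $0$ admits such a bound on a convex set that properly contains this halfspace. Giving up the uniform bound and the two pieces, we also obtain a firmly nonexpansive mapping on $\ell^2$ with unique fixed point $0$ for which \emph{every} orbit with $x_0\neq0$ is bounded away from $0$.
\end{abstract}

\section{Introduction}

Our setting is the following:
\begin{equation}
\boxed{\text{$X$ is a real Hilbert space, and $T\colon X\to X$ is nonexpansive with $\Fix T\neq\varnothing$.}}
\end{equation}
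Write $T_\lambda:=(1-\lambda)\Id+\lambda T$. An \emph{orbit} of $T$ is any sequence produced by the Krasnosel'ski\u\i-Mann iteration
\begin{equation}
\boxed{x_{n+1}:=T_{\lambda_n}x_n,\quad\text{where $x_0\in X$ and $\lambda_n\in[0,1]$.}}
\end{equation}
Two convergence theorems form the background of this paper.

\begin{fact}[Reich]\label{f:Reich}
If $\sum_n\lambda_n(1-\lambda_n)=\infty$, then $(x_n)$ has a weak limit in $\Fix T$, and $x_n-Tx_n\to0$. For firmly nonexpansive $T$, the condition $\sum_n\lambda_n=\infty$ suffices.
\end{fact}
\begin{proof}
See \cite[Theorem~2]{Reich} or \cite[Theorem~5.15]{BC}. For the last claim, use the mapping $2T-\Id$ and the parameters $\lambda_n/2$.
\end{proof}

\begin{fact}[Bartz-Bauschke-Gao]\label{f:BBG}
If $T$ is linear and $\sum_n\lambda_n(1-\lambda_n)=\infty$, then $x_n\to P_{\Fix T}x_0$ for every $x_0\in X$.
\end{fact}
\begin{proof}
See \cite[Theorem~2.3]{BBG}. Constant parameters go back to Baillon, Bruck, and Reich \cite{BBR}, and parameters bounded away from $0$ and $1$ were treated in \cite{BG}.
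\end{proof}

As recalled in \cite{BBG}, an example of Genel and Lindenstrauss \cite{GL} shows that linearity cannot simply be dropped. Further examples of merely weak convergence concern the proximal point algorithm (G\"uler \cite{Guler}), alternating projections (Hundal \cite{Hundal}), and Douglas-Rachford splitting (B\`ui and Combettes \cite{BuiC}). The closest recent work is by Bauschke and Tung \cite{BT,BT2}, whose examples also defeat Ces\`aro means, and by B\`ui, Luo, and Wang \cite{BLW}, who treat the Douglas-Rachford algorithm for a hyperplane and Hundal's cone.

Constructions of this kind fit a mapping to a chosen trajectory. Nonexpansiveness passes the failure on to nearby starting points, but it says nothing about the remaining ones. One might therefore hope that Fact~\ref{f:BBG} extends to mappings with finitely many linear pieces, or that every nonexpansive mapping retains some nontrivial strongly convergent orbits.

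\emph{Our aim is to show that both hopes fail, by means of a lower bound that is uniform in the parameters and in the starting point.} Here are the results.
\begin{itemize}
\item There is a firmly nonexpansive $T$ on $\ell^2$ with two linear pieces and $\Fix T=\{0\}$ such that all orbits starting in a certain halfspace keep the fraction $1-\varepsilon$ of their norm. When $\sum_n\lambda_n=\infty$, the starting points that give strong convergence form a single ray (Theorem~\ref{t:main}).
\item Coupling countably many copies removes the ray: no orbit with $x_0\neq0$ tends to the fixed point in norm (Theorem~\ref{t:all}).
\item The halfspace is maximal among convex sets, whatever the mapping (Theorem~\ref{t:sharp}).
\item The two-piece mapping is the Douglas-Rachford operator of a subspace and a subspace plus a ray. For every starting point off the exceptional ray and all nonsummable parameters, even the weighted means of the iterates and of their shadows fail to converge strongly (Theorem~\ref{t:DR}). Thus the failures found in \cite{BLW,BT} for selected starting points occur here on an open dense set.
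\end{itemize}

Section~\ref{s:main} contains the construction and the main theorem. The other three results are proved in Section~\ref{s:ext}, and Section~\ref{s:end} closes with a question. For terminology, see \cite{BC}.

\section{Main result}\label{s:main}

Fix an integer $m\geq1$. Let $X$ be the space of square-summable complex sequences $(\xi_j)_{j\geq m}$, viewed as a real Hilbert space with $\scal{\xi}{\eta}:=\Re\sum_j\xi_j\overline{\eta_j}$. Set
\[
b_j:=2^{-j},\qquad \omega_j:=b_j^2=4^{-j},\qquad \delta:=4^{-m},\qquad S(\xi_j)_j:=(\ii\omega_j\xi_j)_j.
\]
Then $S^*=-S$ and $\|S\|=\delta$, and $b:=(b_j)_j$ satisfies $\|b\|\leq1$. We shall use the halfspace, the ray, and the linear operator
\[
H:=\{x\in X\mid\scal{x}{b}\geq0\},\qquad R:=\{-sb\mid s\geq0\},\qquad L:=(\Id-S)^{-1}.
\]
From now on,
\begin{equation}\label{e:T}
\boxed{Tx:=Lx+\mu(x)Lb,\quad\text{where}\quad \mu(x):=\frac{\max\{0,-\scal{Lx}{b}\}}{\|Lb\|^2}.}
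\end{equation}
The operator $L$ is a direct sum of damped plane rotations with angles tending to zero. Such sums are a familiar source of slow convergence in the linear theory; see, e.g., \cite{BBNPW}.

\begin{proposition}\label{p:T}
The mapping $T$ is firmly nonexpansive and positively homogeneous, with $\Fix T=\{0\}$ and $T^{-1}(0)=R$. For $x\in X$ and $y:=Tx$, we have
\begin{equation}\label{e:comp}
y-x=Sy+\mu(x)b,\qquad y\in H,\qquad \mu(x)\scal{y}{b}=0,
\end{equation}
and
\begin{equation}\label{e:orth}
\scal{x}{Tx}=\|Tx\|^2.
\end{equation}
If $x\in H$, then $\|x-Tx\|\leq\delta\|x\|$.
\end{proposition}
\begin{proof}
Homogeneity is clear. Since $\scal{Lb}{b}=\scal{Lb}{(\Id-S)Lb}=\|Lb\|^2$, we have $\scal{y}{b}=\max\{0,\scal{Lx}{b}\}$. This gives \eqref{e:comp}, and taking the inner product with $y$ gives \eqref{e:orth}. If also $y'=Tx'$, then
\[
\scal{y-y'}{(x-y)-(x'-y')}=\mu(x)\scal{y'}{b}+\mu(x')\scal{y}{b}\geq0,
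\]
so $T$ is firmly nonexpansive.

If $y=x$, then $|y_j|=2^j\mu(x)$ for all $j$ by \eqref{e:comp}, which forces $y=0$. If $y=0$, then $x=-\mu(x)b\in R$. Conversely, $\mu(-sb)=s$ and $T(-sb)=0$ for $s\geq0$. Finally, $x\in H$ implies $T(x-Sx)=x$, whence $\|x-Tx\|\leq\|Sx\|\leq\delta\|x\|$.
\end{proof}

In the next four propositions, $(x_n)$ is an arbitrary orbit of $T$ with
\begin{equation}\label{e:standing}
\|x_0\|\leq1\quad\text{and}\quad t_n:=\sum_{k<n}\lambda_k\to\infty.
\end{equation}
Put $r_n:=x_n-Tx_n$. By \eqref{e:orth}, $\scal{x_n}{r_n}=\|r_n\|^2$, and therefore
\begin{equation}\label{e:energy}
\|x_n-\theta r_n\|^2=\|x_n\|^2-\theta(2-\theta)\|r_n\|^2\qquad(0\leq\theta\leq1).
\end{equation}
A lower bound for $\|x_n\|$ will thus follow from a good upper bound for the residuals $r_n$.

To handle all parameters at once, we interpolate. For $t_n\leq t<t_{n+1}$, set
\[
\xi(t):=x_n-(t-t_n)r_n,\quad \eta(t):=Tx_n,\quad r(t):=r_n,\quad \rho(t):=\|r_n\|,\quad \nu(t):=\mu(x_n).
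\]
The curve $\xi$ is continuous and piecewise affine. Moreover, $\|\xi\|\leq1$, $\|\eta\|\leq1$, and $\|\xi-\eta\|\leq\rho$. Away from the points $t_n$, \eqref{e:comp} reads
\begin{equation}\label{e:ode}
\xi'=-r=S\eta+\nu b.
\end{equation}
The notation $\alpha\lesssim\beta$ means that $\alpha\leq C\beta$ for an \emph{absolute} constant $C$. In particular, $C$ does not depend on $m$, $x_0$, or $(\lambda_n)$.

We start with standard consequences of firm nonexpansiveness.

\begin{proposition}\label{p:basic}
The function $\rho$ is nonincreasing, and $\rho(t)\leq t^{-1/2}$. If $h\geq1$ and $0\leq t\leq s\leq t+h$, then
\begin{equation}\label{e:slow}
\|r(s)-r(t)\|^2\leq2h\big(\rho(t)^2-\rho(t+h)^2\big).
\end{equation}
\end{proposition}
\begin{proof}
Since $\Id-T$ is firmly nonexpansive,
\[
\|r_{n+1}-r_n\|^2\leq-\lambda_n\scal{r_{n+1}-r_n}{r_n}
=\tfrac{\lambda_n}{2}\big(\|r_n\|^2-\|r_{n+1}\|^2+\|r_{n+1}-r_n\|^2\big).
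\]
Hence $\|r_{n+1}-r_n\|^2\leq\lambda_n(\|r_n\|^2-\|r_{n+1}\|^2)$, and $\rho$ is nonincreasing. By Cauchy-Schwarz,
\[
\|r_k-r_n\|^2\leq(t_k-t_n)\big(\|r_n\|^2-\|r_k\|^2\big)\qquad(k\geq n).
\]
If $t_n\leq t<t_{n+1}$ and $t_k\leq s<t_{k+1}$, then $t_k-t_n\leq h+1\leq2h$, and \eqref{e:slow} follows. Finally, \eqref{e:energy} gives $t\rho(t)^2\leq\int_0^\infty\rho^2=\sum_n\lambda_n\|r_n\|^2\leq1$.
\end{proof}

The nonlinearity enters through a sign condition: all three terms of
\[
w:=\scal{\eta}{b}+\nu+\rho
\]
are nonnegative. This turns a linear identity into an $L^1$ estimate. We write $W_h(t):=\int_t^{t+h}w$.

\begin{proposition}\label{p:L1}
Let $\tau\geq1/\delta$ and $0<h\leq\tau$. Then
\[
\int_0^\tau w\lesssim\sqrt\tau\qquad\text{and}\qquad \frac1\tau\int_0^{3\tau}W_h\lesssim\frac{h}{\sqrt\tau}.
\]
\end{proposition}
\begin{proof}
Let $g:=(\tau^{-1}\Id-S)^{-1}b$ and $a_j:=\omega_j\tau$. Then
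\[
Z:=\scal{g}{b}=\frac{\|g\|^2}{\tau}=\sum_{j\geq m}\frac{a_j}{1+a_j^2}.
\]
We have $Z\leq\sum_j\min\{a_j,1/a_j\}\leq8/3$. Because $a_m\geq1$, some $a_j$ lies in $[1,4]$, and so $Z\geq4/17$. From \eqref{e:ode} and $-Sg=b-\tau^{-1}g$, we get
\[
\scal{\xi'}{g}=\scal{\eta}{b}-\tau^{-1}\scal{\eta}{g}+Z\nu.
\]
Integration yields $\int_0^\tau(\scal{\eta}{b}+Z\nu)\leq3\|g\|=3\sqrt{Z\tau}$. Together with $\int_0^\tau\rho\leq2\sqrt\tau$, this proves the first estimate. The second follows because $\int_0^{3\tau}W_h\leq h\int_0^{4\tau}w$.
\end{proof}

Since $|\scal{\xi}{b}|\leq w$, the scalar function $\scal{\xi}{b}$ is small on average. We now recover each coordinate of $\xi$ from this one function. Isolating a frequency from well-separated neighbours is a classical device (see Ingham \cite{Ingham}); here the forcing term in \eqref{e:ode} has to be controlled as well.

In coordinates, \eqref{e:ode} becomes
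\begin{equation}\label{e:modes}
\xi_j'=\ii\omega_j\xi_j+b_jf_j,\quad\text{where}\quad f_j:=\nu+\ii b_j(\eta_j-\xi_j).
\end{equation}
Note that $|f_j|\leq\nu+\rho\leq w$ and $|\Im f_j|\leq b_jw$. Variation of constants gives
\begin{equation}\label{e:voc}
\big|\xi_j(s)-e^{\ii\omega_j(s-t)}\xi_j(t)\big|\leq b_j\int_t^s(\nu+\rho)\leq b_jW_h(t)\qquad(t\leq s\leq t+h).
\end{equation}

\begin{proposition}\label{p:modes}
For all $j\geq m$ and $\tau>0$,
\[
\frac1\tau\int_0^{3\tau}|\xi_j|\lesssim(\omega_j\tau)^{-1/4}.
\]
\end{proposition}
\begin{proof}
As $|\xi_j|\leq1$, we may assume that $a:=\omega_j\tau\geq1$. Then $\tau\geq1/\delta$, and $h:=a^{1/4}/\omega_j$ satisfies $1/\omega_j\leq h\leq\tau$.

Fix $t\geq0$, and put $W:=W_h(t)$ and $\chi(s):=e^{-\ii\omega_j(s-t)}$. Integrals without limits are over $[t,t+h]$. The series $2\scal{\xi}{b}=\sum_lb_l(\xi_l+\overline{\xi_l})$ converges uniformly, so
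\begin{equation}\label{e:sum}
\Big|\sum_{l\geq m}b_l\int(\xi_l+\overline{\xi_l})\chi\Big|\leq2W.
\end{equation}

Let $l\neq j$, and define
\[
\Theta_l:=\Big(\frac{\xi_l}{\omega_l-\omega_j}-\frac{\overline{\xi_l}}{\omega_l+\omega_j}\Big)\chi.
\]
By \eqref{e:modes},
\[
\Theta_l'=\ii(\xi_l+\overline{\xi_l})\chi+2b_l\,\frac{\omega_j\Re f_l+\ii\omega_l\Im f_l}{\omega_l^2-\omega_j^2}\,\chi.
\]
With $\Omega:=\max\{\omega_l,\omega_j\}$, we have $|\omega_l\pm\omega_j|\geq\frac34\Omega$, and so $|\Theta_l|\lesssim1/\Omega$. Integrating $\Theta_l'$ and multiplying by $b_l$, we obtain
\[
b_l\Big|\int(\xi_l+\overline{\xi_l})\chi\Big|
\lesssim\frac{b_l}{\Omega}+\frac{\omega_l(\omega_j+\omega_lb_l)}{\Omega^2}W
\leq2^{j-|l-j|}+\big(4^{-|l-j|}+b_l\big)W.
\]
The sum of these bounds over $l\neq j$ is $\lesssim2^j+W$.

For $l=j$, the identity $(\overline{\xi_j}\chi)'=-2\ii\omega_j\overline{\xi_j}\chi+b_j\overline{f_j}\chi$ gives $b_j|\int\overline{\xi_j}\chi|\leq2^j+W/2$. The one remaining term in \eqref{e:sum} therefore satisfies
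\[
b_j\Big|\int\xi_j\chi\Big|\lesssim2^j+W.
\]
On the other hand, $|\int\xi_j\chi-h\xi_j(t)|\leq hb_jW$ by \eqref{e:voc}. Since $\omega_jh\geq1$, we conclude that
\[
|\xi_j(t)|\lesssim\frac1{\omega_jh}+\frac{W}{b_jh}+b_jW\lesssim\frac1{\omega_jh}+b_jW_h(t).
\]
Now integrate in $t$ and apply Proposition~\ref{p:L1}:
\[
\frac1\tau\int_0^{3\tau}|\xi_j|\lesssim\frac1{\omega_jh}+\frac{b_jh}{\sqrt\tau}=2a^{-1/4}.\qedhere
\]
\end{proof}

We can now improve the exponent $1/2$ in Proposition~\ref{p:basic}. Any improvement would serve our purpose.

\begin{proposition}\label{p:rate}
For all $t\geq2/\delta$, we have $\rho(t)\lesssim t^{-4/7}$.
\end{proposition}
\begin{proof}
Let $\tau\geq1/\delta$ and $1\leq h\leq\tau$. By the triangle inequality and \eqref{e:voc},
\[
|\xi_j(t+h)-\xi_j(t)|\leq
\begin{cases}
|\xi_j(t+h)|+|\xi_j(t)|,&\text{if }\omega_jh\geq1;\\
\omega_jh|\xi_j(t)|+b_jW_h(t),&\text{if }\omega_jh<1.
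\end{cases}
\]
Bound the $\ell^2$ norm by the $\ell^1$ norm, apply Propositions~\ref{p:L1} and~\ref{p:modes}, and sum the geometric series:
\begin{align}
\frac1\tau\int_\tau^{2\tau}\|\xi(t+h)-\xi(t)\|\,dt
&\lesssim\sum_{\omega_jh\geq1}(\omega_j\tau)^{-1/4}
+\sum_{\omega_jh<1}\Big(\frac{h\omega_j^{3/4}}{\tau^{1/4}}+\frac{h\omega_j^{1/2}}{\tau^{1/2}}\Big)\notag\\
&\lesssim(h/\tau)^{1/4}.\label{e:incr}
\end{align}
Because $\xi(t)-\xi(t+h)=\int_t^{t+h}r$, inequality \eqref{e:slow} implies
\begin{equation}\label{e:rho}
\rho(t)\leq\frac{\|\xi(t+h)-\xi(t)\|}{h}+\sqrt{2h\big(\rho(t)^2-\rho(t+h)^2\big)}.
\end{equation}
Moreover,
\[
\int_\tau^{2\tau}\big(\rho(t)^2-\rho(t+h)^2\big)\,dt\leq\int_\tau^{\tau+h}\rho^2\leq\frac h\tau.
\]
Average \eqref{e:rho} over $[\tau,2\tau]$. Using the monotonicity of $\rho$, \eqref{e:incr}, and Cauchy-Schwarz, we find
\[
\rho(2\tau)\lesssim h^{-3/4}\tau^{-1/4}+h/\tau.
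\]
For $h:=\tau^{3/7}$, both terms equal $\tau^{-4/7}$.
\end{proof}

The last auxiliary result deals with starting points outside $H$. It will be applied to two different mappings.

\begin{proposition}\label{p:rescale}
Let $Q$ be a positively homogeneous nonexpansive mapping on a Hilbert space, with range in a closed convex set $C$. Suppose that every orbit $(u_n)$ of $Q$ with $u_0\in C$ satisfies $\|u_n\|\geq\frac12\|u_0\|$ for all $n$. Let $(x_n)$ be an orbit of $Q$ with $\sum_n\lambda_n=\infty$ and $x_n\to0$. Put $N:=\inf\{n\mid\lambda_n=1\}$ and
\[
z_0:=x_0,\qquad z_{n+1}:=z_n+\kappa_nQz_n,\qquad\kappa_n:=\frac{\lambda_n}{1-\lambda_n}\qquad(n<N).
\]
Then one of the following holds:
\begin{enumerate}
\item[\rm(a)] $N<\infty$ and $Qz_N=0$.
\item[\rm(b)] $N=\infty$, the sequence $(z_n)$ is bounded, and $\sum_n\kappa_n=\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\pi_n:=\prod_{k<n}(1-\lambda_k)$. The distance function $d_C$ is convex and vanishes on the range of $Q$, so $d_C(x_n)\leq\pi_nd_C(x_0)$.

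Fix $n$, and let $(u_k)$ be the orbit with $u_0=P_Cx_n$ and parameters $(\lambda_{n+k})_k$. By nonexpansiveness,
\[
\tfrac12\|P_Cx_n\|\leq\|u_k\|\leq\|x_{n+k}\|+d_C(x_n).
\]
Letting $k\to\infty$, we deduce that $\|x_n\|\leq3d_C(x_n)\leq3\pi_nd_C(x_0)$.

By homogeneity and induction, $x_n=\pi_nz_n$ for $n\leq N$. If $N=\infty$, this gives (b), since $\kappa_n\geq\lambda_n$. Otherwise $\pi_{N+1}=0<\pi_N$, and $0=x_{N+1}=\pi_NQz_N$ gives (a).
\end{proof}

\begin{theorem}[main result]\label{t:main}
Let $0<\varepsilon\leq\frac12$. If $m$ is large enough, depending only on $\varepsilon$, then every orbit $(x_n)$ of the mapping $T$ in \eqref{e:T} has the following properties.
\begin{enumerate}
\item[\rm(i)] If $x_0\in H$, then $x_n\in H$ and $\|x_n\|\geq(1-\varepsilon)\|x_0\|$ for all $n$.
\item[\rm(ii)] If $\sum_n\lambda_n=\infty$, then $x_n\rightharpoonup0$, and the convergence is strong if and only if $x_0\in R$.
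\end{enumerate}
\end{theorem}
\begin{proof}
(i): The orbit stays in $H$ because $T(X)\subseteq H$. By homogeneity, we may assume that $\|x_0\|=1$. A given iterate depends on only finitely many parameters, so we may also assume \eqref{e:standing}. Propositions~\ref{p:T} and~\ref{p:basic} give $\rho\leq\delta$. By \eqref{e:energy} and Proposition~\ref{p:rate},
\[
1-\|x_n\|^2\leq2\int_0^\infty\rho^2\lesssim\delta^2\cdot\frac2\delta+\int_{2/\delta}^\infty t^{-8/7}\,dt\lesssim\delta^{1/7}.
\]
The implied constant is absolute, and $\delta=4^{-m}$. For large $m$, we therefore have $\|x_n\|\geq\|x_n\|^2\geq1-\varepsilon$.

(ii): Weak convergence follows from Fact~\ref{f:Reich}. If $x_0\in R$, then $x_n=\prod_{k<n}(1-\lambda_k)\,x_0\to0$.

Conversely, suppose that $x_n\to0$. By (i), Proposition~\ref{p:rescale} applies with $Q=T$ and $C=H$. Monotonicity of $T$ gives $\kappa_n\scal{Tz_{n+1}-Tz_n}{Tz_n}\geq0$, so $\|Tz_n\|$ is nondecreasing. In case (a), it follows that $Tx_0=0$. In case (b), \eqref{e:orth} yields
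\[
\|z_{n+1}\|^2\geq\|z_n\|^2+2\kappa_n\|Tz_n\|^2\geq\|z_n\|^2+2\kappa_n\|Tx_0\|^2,
\]
and boundedness again forces $Tx_0=0$. Hence $x_0\in R$.
\end{proof}

\begin{remark}[each piece alone converges strongly]
On either side of the hyperplane $\{x\mid\scal{Lx}{b}=0\}$, the mapping $T$ agrees with a linear operator, and the two operators differ by rank one. Each is nonexpansive on a halfspace, hence on $X$. Thus Fact~\ref{f:BBG} applies to both.
\end{remark}

\begin{remark}[adaptive parameters do not help]
The mapping is fixed before the parameters are chosen. Theorem~\ref{t:main} therefore covers every rule for selecting $\lambda_n\in[0,1]$, including line searches and random choices.
\end{remark}

\begin{remark}[the residuals decay faster than in the linear case]
The worst-case residual of the iterates of $L$ is $\|L^n-L^{n+1}\|=\sup_j\omega_j(1+\omega_j^2)^{-(n+1)/2}$, which has exact order $n^{-1/2}$. For $T$, it is $O(n^{-4/7})$ by Proposition~\ref{p:rate}. In view of \eqref{e:energy}, it is this faster decay that keeps the orbits away from the fixed point.
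\end{remark}

\section{Extensions and sharpness}\label{s:ext}

In this section, $m$ is so large that Theorem~\ref{t:main} holds with $\varepsilon=\frac12$. We first remove the exceptional ray. To do so, we take countably many copies of $T$ and feed the negative part of each copy into the next one.

\begin{theorem}[failure at every nonzero starting point]\label{t:all}
There is a positively homogeneous, firmly nonexpansive mapping on the real space $\ell^2$, with unique fixed point $0$, such that every orbit with $x_0\neq0$ satisfies $\inf_n\|x_n\|>0$. If $\sum_n\lambda_n=\infty$, then every such orbit converges weakly but not strongly.
\end{theorem}
\begin{proof}
Let $Y$ be the Hilbert direct sum of countably many copies of $X$; it is isometric to $\ell^2$. Write its elements as $x=(x^0,x^1,\ldots)$, and put $x^{-1}:=0$. With $e:=b/\|b\|$, decompose $u\in X$ as $u=u^\perp+s(u)e$, where $s(u):=\scal{u}{e}$. Put $s^\pm(u):=\max\{0,\pm s(u)\}$, and define $G,Q\colon Y\to Y$ by
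\[
(Gx)^k:=(x^k)^\perp+\sqrt{s^+(x^k)^2+s^-(x^{k-1})^2}\;e,\qquad(Qx)^k:=T\big((Gx)^k\big).
\]
The mappings $\alpha\mapsto(\max\{0,\alpha\},\max\{0,-\alpha\})$ and $(\alpha,\beta)\mapsto\sqrt{\alpha^2+\beta^2}$ are nonexpansive for the Euclidean norms. Hence $G$ and $Q$ are nonexpansive.

Both are positively homogeneous and map into $C:=\{x\mid x^k\in H\text{ for all }k\}$, and $G=\Id$ on $C$. So $Q$ acts on $C$ as $T$ in each component. It follows that $\Fix Q=\{0\}$ and, by Theorem~\ref{t:main}(i), that $Q$ meets the hypotheses of Proposition~\ref{p:rescale}.

Suppose that an orbit of $Q$ with $x_0\neq0$ and $\sum_n\lambda_n=\infty$ tends to $0$, and form $(z_n)$ as in that proposition. Let $k$ be the first index with $x_0^k\neq0$. The components of $z_n$ with index less than $k$ remain zero. Denote the components $k$ and $k+1$ of $z_n$ by $u_n$ and $v_n$, and those of $Gz_n$ by $\hat u_n$ and $\hat v_n$. Then
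\[
u_{n+1}=u_n+\kappa_nT\hat u_n,\quad v_{n+1}=v_n+\kappa_nT\hat v_n,\quad\hat u_n=P_Hu_n,\quad\|\hat v_n\|\geq s^-(u_n).
\]

We claim that $\|u_n\|\geq c$ for some $c>0$ independent of $n$. If $\hat u_0=0$, then $u_n=u_0\neq0$ for all $n$. Otherwise, since $\hat u_{n+1}-u_{n+1}$ is a nonnegative multiple of $e$, \eqref{e:orth} gives
\[
\scal{\hat u_{n+1}}{\hat u_n}\geq\scal{u_{n+1}}{\hat u_n}=\|\hat u_n\|^2+\kappa_n\|T\hat u_n\|^2.
\]
Thus $\|u_n\|\geq\|\hat u_n\|\geq\|\hat u_0\|$, which proves the claim.

Theorem~\ref{t:main}(i) shows that $\|Tu\|\geq\frac12\|u\|$ on $H$. Consequently,
\begin{equation}\label{e:push}
\|T\hat u_n\|^2+\|T\hat v_n\|^2\geq\tfrac14\big(\|P_Hu_n\|^2+s^-(u_n)^2\big)=\tfrac14\|u_n\|^2\geq\tfrac14c^2.
\end{equation}
This excludes case (a). In case (b), $\sigma:=\sup_n\|Gz_n-z_n\|$ is finite, and $v_n+\sigma e-\hat v_n$ is a nonnegative multiple of $e$. Using $T\hat v_n\in H$ and \eqref{e:orth}, we obtain
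\[
\|v_{n+1}+\sigma e\|^2\geq\|v_n+\sigma e\|^2+2\kappa_n\|T\hat v_n\|^2.
\]
The same inequality holds with $u$ in place of $v$. Adding the two and using \eqref{e:push} and $\sum_n\kappa_n=\infty$ contradicts the boundedness of $(z_n)$.

Norms do not increase along orbits, so $\inf_n\|x_n\|>0$ whenever $x_0\neq0$ and $\sum_n\lambda_n=\infty$. In particular, no orbit with $x_0\neq0$ reaches $0$ in finitely many steps. If $\sum_n\lambda_n<\infty$, then the inequality $\|x_{n+1}\|\geq(1-2\lambda_n)\|x_n\|$ now gives $\inf_n\|x_n\|>0$ as well.

Finally, $\frac12(\Id+Q)$ is firmly nonexpansive, and each of its orbits is an orbit of $Q$. By Fact~\ref{f:Reich}, it has all the stated properties.
\end{proof}

One may ask whether the uniform bound of Theorem~\ref{t:main}(i) can be combined with Theorem~\ref{t:all}. It cannot, for any mapping and any constant.

\begin{theorem}[the halfspace cannot be enlarged]\label{t:sharp}
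Let $Q$ be a nonexpansive mapping on a nonzero Hilbert space with $\Fix Q=\{0\}$, let $0<\lambda<\frac12$, and let $0<c\leq1$. Then
\[
E:=\{z\mid\|Q_\lambda^nz\|\geq c\|z\|\text{ for all }n\}
\]
is not a neighbourhood of $0$. In particular, no convex subset of $E$ properly contains a closed halfspace whose boundary passes through $0$.
\end{theorem}
\begin{proof}
Suppose that $E$ contains the closed ball of radius $\beta>0$ about $0$. Since $\lambda/(1-\lambda)<1$, the contraction principle shows that $U:=Q_\lambda$ is bijective. Also, $\|Uz\|\geq(1-2\lambda)\|z\|$. We claim that
\begin{equation}\label{e:back}
\|y\|\leq(1-2\lambda)c\beta\quad\Rightarrow\quad\|U^{-n}y\|\leq\|y\|/c\ \text{ for all }n.
\end{equation}
This is clear for $n=0$. If it holds for $n$, then $\|U^{-n-1}y\|\leq\beta$. Hence $U^{-n-1}y\in E$, and it holds for $n+1$.

Take $u_0$ with $\|u_0\|=\beta$, and set $u_n:=U^nu_0$. Then $\|u_n\|\downarrow\ell>0$. By Fact~\ref{f:Reich}, $u_n\rightharpoonup0$ and $u_{n+1}-u_n\to0$. Let $0<\sigma\leq(1-2\lambda)c$, and put $z_n:=U^{-n}(-\sigma u_n)$. By \eqref{e:back}, $\|z_n\|\leq\sigma\|u_n\|/c$, so a subsequence of $(z_n)$ has a weak limit $z$. For each $k$, nonexpansiveness of $U^n$ gives
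\[
\|u_{n+k}+\sigma u_n\|^2\leq\|u_k-z_n\|^2.
\]
Passing to the limit along the subsequence, we get
\[
(1+\sigma)^2\ell^2\leq\|u_k\|^2-2\scal{u_k}{z}+\sigma^2\ell^2/c^2.
\]
As $k\to\infty$, this becomes $(1+\sigma)^2\leq1+\sigma^2/c^2$, which is false for small $\sigma$.

For the last assertion, suppose that a convex set contains such a halfspace $D$ and a point $q\notin D$. Then it contains $\frac12(q+D)$, which is a neighbourhood of $0$.
\end{proof}

We return to the two-piece mapping $T$. Let
\[
V:=\{\xi\in X\mid\Re\xi_j=0\text{ for all }j\}\qquad\text{and}\qquad K:=(\Id-S)(V)+R.
\]
As the sum of a closed subspace and a ray, $K$ is a closed convex cone.

\begin{theorem}[Douglas-Rachford iterates, shadows, and means]\label{t:DR}
We have $V\cap K=\{0\}$ and
\[
T=\Id-P_K+P_V(2P_K-\Id).
\]
Let $(x_n)$ be an orbit of $T$ with $x_0\notin R$ and $t_n=\sum_{k<n}\lambda_k\to\infty$. Then $x_n\rightharpoonup0$ and $P_Kx_n\rightharpoonup0$, but
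\begin{equation}\label{e:means}
\liminf_n\Big\|\frac1{t_n}\sum_{k<n}\lambda_kx_k\Big\|>0
\quad\text{and}\quad
\liminf_n\Big\|\frac1{t_n}\sum_{k<n}\lambda_kP_Kx_k\Big\|>0.
\end{equation}
In particular, neither $(x_n)$ nor $(P_Kx_n)$ converges strongly, and neither do their weighted means.
\end{theorem}
\begin{proof}
Note that $S$ maps $V$ into $V^\perp$ and $V^\perp$ into $V$, and that $b\in V^\perp$. Given $x$, write $Tx=u+v$ with $u\in V^\perp$ and $v\in V$. Put $p:=v-Sv-\mu(x)b\in K$. By \eqref{e:comp}, $x-p=u-Su$. This vector is orthogonal to $(\Id-S)(V)$, and its inner product with $b$ is $\scal{Tx}{b}\geq0$. Hence $\scal{x-p}{q}\leq0$ for all $q\in K$, with equality for $q=p$. Therefore $p=P_Kx$, and
\[
x-p+P_V(2p-x)=(u-Su)+(v+Su)=Tx.
\]
It follows that $V\cap K\subseteq\Fix T=\{0\}$. The formula for $p$ can also be written as
\begin{equation}\label{e:shadow}
P_Kx=P_VTx+P_{V^\perp}(x-Tx).
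\end{equation}
Fact~\ref{f:Reich} now gives the two weak limits.

To prove \eqref{e:means}, assume that $\|x_0\|=1$, and use the notation of Section~\ref{s:main}. By Theorem~\ref{t:main}(ii) and \eqref{e:energy}, $\|\xi(t)\|\geq\ell:=\lim_n\|x_n\|>0$ for all $t$. By Proposition~\ref{p:modes}, there is $M\geq1$ such that
\[
\sum_{\omega_j\tau\geq M}\frac1\tau\int_0^\tau|\xi_j|\leq\frac\ell2\qquad\text{for all }\tau>0.
\]
The remaining indices satisfy $\sum_{\omega_j\tau<M}b_j^2\leq4M/\tau$. We estimate these coordinates by \eqref{e:voc}, starting from time $0$. Averaging $\|\xi(t)\|$ over $[0,\tau]$ then yields
\[
\frac\ell2\leq\Big(\sum_{\omega_j\tau<M}|\xi_j(0)|^2\Big)^{1/2}+2\sqrt{\frac M\tau}\int_0^\tau(\nu+\rho).
\]
As $\tau\to\infty$, the first term on the right tends to $0$, and $\int_0^\tau\rho=o(\sqrt\tau)$ by Proposition~\ref{p:rate}. So there is $\gamma>0$ with $\int_0^\tau\nu\geq\gamma\sqrt\tau$ for all large $\tau$.

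For large $\tau$, choose $j\geq m$ with $3\leq\gamma b_j\sqrt\tau<6$. Integrating the real part of the $j$th coordinate of \eqref{e:ode}, we obtain
\[
\omega_j\int_0^\tau\Im\eta_j=b_j\int_0^\tau\nu-\Re\big(\xi_j(\tau)-\xi_j(0)\big)\geq3-2=1.
\]
Thus
\[
\Big\|P_V\Big(\frac1\tau\int_0^\tau\eta\Big)\Big\|\geq\frac1{\omega_j\tau}\geq\frac{\gamma^2}{36}.
\]
Take $\tau=t_n$, so that $\int_0^\tau\eta=\sum_{k<n}\lambda_kTx_k$. Then \eqref{e:means} follows from $x_k-Tx_k\to0$ and \eqref{e:shadow}.
\end{proof}

\section{Conclusions}\label{s:end}

For a linear nonexpansive mapping, all orbits with divergent-series parameters converge strongly. With one additional linear piece, all orbits in a halfspace can keep almost their entire distance to the unique fixed point, for all parameters in $[0,1]$. No convex set properly containing that halfspace allows a uniform bound of this kind. Without uniformity, strong convergence to the fixed point can fail from every other point of $\ell^2$.

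Our construction depends on the skew operator $S$. We do not know whether the mapping in Theorem~\ref{t:all} can be chosen to be the proximal mapping of a convex function.

\end{document}
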